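# TWO-SIDED COMPENSATOR REMAINDERS AND THEIR GENERIC ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two nonsingular $m\times m$ plants with the same latency indices $\nu_1,\dots,\nu_m$ can be transformed into each other by causal feedback together with a bicausal precompensator and postcompensator. We ask how many states the two compensators outside the loop must have. Let $S=\sum_{i,j}\max(\nu_i,\nu_j)$. For a generic pair of plants over an algebraically closed field, the least total is shown to be $\lfloor (S-m^2)/2m\rfloor+1$, provided that $\sum_{i,j}\min(\nu_i,\nu_j)\ge m^2$. The proviso holds whenever no index is zero, and it cannot be omitted. For strictly causal feedback no proviso is needed, and the least total is $\lfloor S/2m\rfloor+1$.

## 1. Introduction.

The question of when a cascade compensator can be replaced by feedback has a long history in algebraic system theory. It was settled for static state feedback by Hautus and Heymann [1978], and for causal output feedback by Hammer and Heymann [1981]. Later work brought in stability and other configurations (see, e.g., Hammer [1983] and Kučera [1998]).

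Hammer and Heymann attach to an injective plant $f$ a list of *latency indices* $\nu_1\ge\dots\ge\nu_m\ge0$, and prove two facts about them. First, two such plants are related by a bicausal precompensator and a bicausal postcompensator exactly when their indices agree (their Corollary 6.22). Second, every bicausal precompensator can be implemented as feedback, apart from a *remainder* of dynamic order at most $\sum\nu_i$, and this bound is attained (their Theorems 7.2 and 7.9).

The first fact involves two compensators and the second only one. Putting them together raises a question that does not seem to have been studied. Given plants $f$ and $f'$ with the same indices, what is the least total order of $v$ and $w$ in a representation

$$f'=w\,f\,(I+gf)^{-1}v,$$

where the feedback $g$ is causal and otherwise unrestricted? For square plants, two applications of the remainder theorem give the bound $2\sum\nu_i$. If one of $v,w$ is fixed, finding the other is a tangential interpolation problem, whose minimal solutions are known (Antoulas, Ball, Kang and Willems [1990]). When both are free the problem is bilinear, and that theory does not apply.

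The present paper answers the question for generic pairs of square plants over an algebraically closed field. If $\sum_{i,j}\min(\nu_i,\nu_j)\ge m^2$, the least total order is the smallest integer that exceeds

$$\frac12\sum_i\nu_i+\frac1{2m}\sum_{i<j}(\nu_i-\nu_j)-\frac m2 .$$

Thus half of the latency must be paid for, together with a charge for the spread of the indices. For $m\ge2$ the two remainders together need fewer than $\sum\nu_i$ states. For each $m$ the hypothesis excludes only finitely many lists. For these we determine the order only to within $\lceil m/2\rceil$, and we show that the formula can indeed be wrong by nearly $m/2$.

The formula says that a count of parameters is sufficient. Results of this kind are familiar in pole placement (Hermann and Martin [1977], Brockett and Byrnes [1981], Rosenthal [1994]), and we borrow from that literature the use of a dominant morphism. The main work is to prove that its differential is onto. This is an analogue of the theorem of Hirschowitz [1986] that the tensor product of two general vector bundles on a smooth curve is nonspecial. Versions for singular curves appear in Bhosle [2006] and Debnath [2026]. The sheaves that correspond to our plants live on a pair of tangent lines and are not locally free unless all the indices are equal, and for some lists the analogue is false. Our proof is self-contained. It sorts homomorphisms by rank, as do Russo and Teixidor i Bigas [1999], and counts them by averaging over a finite field, in the spirit of the mean value theorem of Siegel [1945].

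The paper is organized as follows. In §2 plants are described by the principal parts of their inverses. The problem, the necessary conditions and the main result (Theorem 3.6) are given in §3. Section 4 contains counting lemmas, which are applied in §5 to a linear equation. The main theorem is proved in §6. Strictly causal feedback, the excluded lists and the limits of the result are discussed in §7.

## 2. Latency indices and principal parts.

Let $K$ be a field and put $t:=z^{-1}$. We write $\Lambda:=K((t))$, $\Omega:=K[[t]]$ and $\Gamma:=\Lambda/\Omega$. A matrix over $\Lambda$ is *causal* if its entries lie in $\Omega$, and *strictly causal* if they lie in $t\Omega$. It is *bicausal* if it is causal with an invertible constant term. The *dynamic order* $\deg a$ of a rational causal matrix $a$ is the dimension of its minimal realization. For bicausal $a$ we have $\deg a^{-1}=\deg a$.

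A *plant* is a nonsingular strictly causal $m\times m$ matrix $f$. The Smith form over $\Omega$ gives

$$f^{-1}=ADB,\qquad D:=\operatorname{diag}(z^{n_1},\dots,z^{n_m}),\qquad n_1\ge\dots\ge n_m\ge1, \tag{2.1}$$

with $A$ and $B$ bicausal. The columns of $AD$ form an ordered proper basis of the latency kernel $f^{-1}\Omega^m$. Hence the latency indices of $f$ are $\nu_i=n_i-1$. We fix the list $\nu$ and set

$$S:=\sum_{i,j}\max(\nu_i,\nu_j),\qquad J:=\sum_{i,j}\min(\nu_i,\nu_j),\qquad \Delta:=\sum_{i<j}(\nu_i-\nu_j). \tag{2.2}$$

Then $S=J+2\Delta=m\sum\nu_i+\Delta$. For $\ell\ge1$ let $k_\ell$ be the number of $i$ with $n_i\ge\ell$. We have

$$\sum_\ell k_\ell^2=J+m^2,\qquad \sum_\ell k_\ell(m-k_\ell)=\Delta,\qquad N:=\sum_\ell k_\ell(2m-k_\ell)=S+m^2. \tag{2.3}$$

A *principal part* is an element $P$ of $\Gamma^{m\times m}$, that is, a matrix modulo causal matrices. The class of a matrix $Q$ is denoted $[Q]$. A principal part has a unique representative $\sum_{j\ge1}P_jz^j$, and it can be multiplied on either side by causal matrices. It can also be regarded as an $\Omega$-homomorphism $\Omega^m\to\Gamma^m$.

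For a partition $\gamma$ with at most $m$ parts, put $M_\gamma:=\bigoplus_i\Omega/t^{\gamma_i}\Omega$ and $|\gamma|:=\sum\gamma_i$. Let $X_\gamma$ be the set of principal parts with $P\Omega^m\cong M_\gamma$. By the Smith form, $X_\gamma$ is the orbit of $[\operatorname{diag}(z^{\gamma_i})]$ under left and right multiplication by bicausal matrices. In particular it is closed under transposition.

We write $X:=X_n$. A plant $f$ has the indices $\nu$ exactly when $[f^{-1}]\in X$. Every element of $X$ comes from a rational plant. Indeed, the polynomial representative of $[ADB]$ has the form $AD(I+D^{-1}C)B$ with $C$ causal, so its inverse is a plant.

**Lemma 2.4.** *For $P,P'\in X$, the $K$-linear space $\{\xi P-P'\eta:\ \xi,\eta\text{ causal}\}$ has dimension $N$. If $K$ is algebraically closed, then $X$ is a smooth irreducible variety of dimension $N$.*

*Proof.* Let $P=[ADB]$ and $P'=[A'DB']$. Multiplying by $A'^{-1}$ on the left and by $B^{-1}$ on the right reduces the first claim to the case $P=P'=[D]$. The space then consists of the principal parts whose $(i,j)$ entry has degree at most $\max(n_i,n_j)$. Its dimension is $S+m^2=N$.

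The set $X$ is an orbit of the connected algebraic group of pairs of bicausal matrices modulo $t^{n_1}$, acting by $P\mapsto\xi P\eta^{-1}$. It is therefore smooth and irreducible. The stabilizer of $P$ is open in the linear space $\{\xi P=P\eta\}$, which has codimension $N$. $\square$

## 3. Two-sided remainders and the parameter count.

**Definition 3.1.** A *representation* of a plant $f'$ over a plant $f$ is a triple $(v,g,w)$, with $v,w$ rational and bicausal and $g$ causal, such that

$$f'=w\,f\,(I+gf)^{-1}v. \tag{3.2}$$

We call $v$ and $w$ the *remainders*, and $\deg v+\deg w$ the *total order*.

**Proposition 3.3.** *Let $P=[f^{-1}]$ and $P'=[f'^{-1}]$. Rational bicausal matrices $v,w$ are the remainders of a representation of $f'$ over $f$ if and only if $P'=v^{-1}Pw^{-1}$.*

*Proof.* Equation (3.2) is equivalent to $g=vf'^{-1}w-f^{-1}$. This matrix is causal exactly when $vP'w=P$. $\square$

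In these terms, Theorem 7.2 of Hammer and Heymann [1981] implies that for every bicausal $a$ there is a bicausal $a'$ with $a'P=aP$ and $\deg a'\le\sum\nu_i$. Applying this once on each side, we see that every pair of plants with the indices $\nu$ has a representation of total order at most $2\sum\nu_i$. For nonsquare plants no bound in terms of $\nu$ exists, because $w$ must carry the image of $f$ onto that of $f'$. For example, $(t,0)^T$ and $(t,t^{k+1})^T$ both have latency index zero but require $\deg w\ge k$.

Now let $K$ be algebraically closed. For integers $\alpha,\beta\ge0$, let $\mathscr Z(\alpha,\beta)\subset X\times X$ be the set of pairs $(P,aPb)$, where $a,b$ are bicausal with $\deg a\le\alpha$ and $\deg b\le\beta$. Parametrizing $a$ and $b$ by realizations shows that this set is constructible. Hence either it or its complement contains a nonempty Zariski open set. A property is said to hold for a *generic pair of plants* if it holds whenever $([f^{-1}],[f'^{-1}])$ lies in some nonempty open subset of $X\times X$.

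**Definition 3.4.** The pair $(\alpha,\beta)$ is *generically sufficient* if $\mathscr Z(\alpha,\beta)$ is dense in $X\times X$. The *generic remainder order* $e(\nu)$ is the least value of $\alpha+\beta$ among such pairs.

Thus $e(\nu)$ is exactly the least total order of a representation for a generic pair of plants.

**Proposition 3.5.** *If $(\alpha,\beta)$ is generically sufficient, then*

$$2m(\alpha+\beta)>S-m^2\qquad\text{and}\qquad 2m\min(\alpha,\beta)>\Delta-m^2 .$$

*Proof.* The minimal realizations of bicausal matrices of order $\alpha'$ form a variety of dimension $\alpha'^2+2m\alpha'+m^2$. Changes of state coordinates act freely on it and do not alter the matrix. Also $aPb$ is unchanged when $a$ is multiplied, and $b$ divided, by a nonzero constant. Therefore

$$\dim\mathscr Z(\alpha,\beta)\le N+2m(\alpha+\beta)+2m^2-1 .$$

Density requires the right side to be at least $2N$, which is the first inequality.

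The submodules $P\Omega^m$ with $P\in X$ form a single orbit $Y$ of the bicausal group. The stabilizer of $[D]\Omega^m$ is defined by $a_{ij}\in t^{n_j-n_i}\Omega$ for $i>j$, so $\dim Y=\Delta$. If $P'=aPb$, then $P'\Omega^m=aP\Omega^m$. The same count in $Y\times Y$ gives $2m\alpha+m^2-1\ge\Delta$. The inequality for $\beta$ follows by transposition. $\square$

Our main result is that the first of these conditions is sharp.

**Theorem 3.6.** *Let $K$ be algebraically closed, of any characteristic, and suppose that $J\ge m^2$. Then*

$$e(\nu)=\left\lfloor\frac{S-m^2}{2m}\right\rfloor+1 . \tag{3.7}$$

*More precisely, $(\alpha,\beta)$ is generically sufficient whenever*

$$2m(\alpha+\beta)>S-m^2\qquad\text{and}\qquad 2m\min(\alpha,\beta)>\Delta-m . \tag{3.8}$$

*Remark 3.9.* The hypothesis $J\ge m^2$ holds if $\nu_m\ge1$, that is, if the first Markov parameter of the plant is zero. It also holds if $\nu_1\ge m^2$, so it fails for only finitely many lists of a given length. The second condition in (3.8) differs from the necessary one in Proposition 3.5 by less than $m/2$ states. Since $\Delta\le(m-1)\sum\nu_i$, the value (3.7) is less than $\sum\nu_i$ when $m\ge2$.

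The proof occupies the next three sections.

## 4. Polynomial matrices over finite fields.

For $\alpha\ge0$, choose nonnegative integers $\sigma_1,\dots,\sigma_m$ that have sum $\alpha$ and differ from one another by at most one. Let $\mathscr H_\alpha$ be the space of $m\times m$ polynomial matrices $\xi$ in $t$ whose $(i,j)$ entry has degree at most $\sigma_i+\sigma_j$. It has dimension $m^2+2m\alpha$ and is closed under transposition.

In the rest of this section $K$ is the field with $q$ elements, and $m,\nu,\alpha$ are fixed. The symbols $\ll$, $\gg$ and $\asymp$ denote inequalities up to positive constants that do not depend on $q$. For a partition $\gamma$ with at most $m$ parts, let $c_\ell$ be the number of parts that are at least $\ell$. The following counts are standard (see Macdonald [1995, Chapter II]):

$$\begin{gathered}\#\operatorname{Hom}(M_n,M_\gamma)=q^{\sum k_\ell c_\ell},\qquad \#\operatorname{Aut}M_\gamma\asymp q^{\sum c_\ell^2},\\ \#\operatorname{Hom}(\Omega^r,M_\gamma)=\#\operatorname{Hom}(M_\gamma,\Gamma^r)=q^{r|\gamma|}.\end{gathered} \tag{4.1}$$

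If $c_1\le r$, more than a quarter of the maps in the last two sets are, respectively, surjective and injective. This is because surjectivity is decided modulo $t$, injectivity is decided on the kernel of $t$, and $\prod_{i\ge1}(1-2^{-i})>1/4$.

A homomorphism with image isomorphic to $M_\gamma$ is a surjection onto $M_\gamma$ followed by an injection, in exactly $\#\operatorname{Aut}M_\gamma$ ways. Consequently

$$\#X_\gamma\asymp q^{\sum c_\ell(2m-c_\ell)}. \tag{4.2}$$

For $0\le r\le m$, let $x$ be a random causal $r\times m$ matrix whose Taylor coefficients are independent and uniformly distributed.

**Lemma 4.3.** *Let $P\in X$. The probability that $xP\Omega^m\cong M_\gamma$ is zero unless $c_\ell\le\min(k_\ell,r)$ for all $\ell$. In that case it is*

$$\ll q^{-\sum(k_\ell-c_\ell)(r-c_\ell)} .$$

*Proof.* We may take $P=[D]$. The restriction of $x$ to $P\Omega^m\cong M_n$ is then uniformly distributed over the $q^{r|n|}$ homomorphisms into $\Gamma^r$. Its image is a quotient of $M_n$ and a submodule of $\Gamma^r$, which gives the stated conditions. By (4.1), the number of homomorphisms with image isomorphic to $M_\gamma$ is $\ll q^{\sum(k_\ell c_\ell+rc_\ell-c_\ell^2)}$. Divide by $q^{r\sum k_\ell}$. $\square$

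A causal matrix of rank $r$ has a Smith form over $\Omega$ with nonzero entries $t^{\tau_1},\dots,t^{\tau_r}$. We call the partition $\tau$ its list of *exponents*. Let $\theta(\tau)$ be the probability that $x$ has rank $r$ and exponents $\tau$. The next lemma bounds the frequency of each $\tau$ in $\mathscr H_\alpha$ in terms of its frequency for $x$.

**Lemma 4.4.** *The number of matrices in $\mathscr H_\alpha$ with rank $r$ and exponents $\tau$ is*

$$\ll q^{2r\alpha+r(2m-r)}\,\theta(\tau).$$

*Proof.* Let $\lambda(\tau)$ be the number of submodules of $\Omega^r$ with quotient isomorphic to $M_\tau$. The columns of $x$ lie in a given one of them with probability $q^{-m|\tau|}$, and they then generate it with probability more than $1/4$. Hence $\theta(\tau)\gg\lambda(\tau)q^{-m|\tau|}$.

Recall that every vector bundle on the projective line is a direct sum of line bundles $\mathcal O(\mu)$ (Grothendieck [1957]). Recall also that $\dim\operatorname{Hom}(\mathcal O(\mu),\mathcal O(\mu'))=\mu'-\mu+1$ whenever $\mu'-\mu\ge-1$. Put $\mathcal E:=\bigoplus\mathcal O(\sigma_i)$ and $\sigma:=\max\sigma_i$. Using the affine coordinate $t$, we identify $\mathscr H_\alpha$ with $\operatorname{Hom}(\mathcal E^*,\mathcal E)$.

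Let $\xi$ have rank $r$ and exponents $\tau$, and let $\mathcal B\subset\mathcal E$ be the subbundle spanned by its image. Let $\mathcal B_0\subset\mathcal B$ be the subsheaf that agrees with the image of $\xi$ at $t=0$ and with $\mathcal B$ elsewhere. Then $\mathcal B/\mathcal B_0\cong M_\tau$. Each line summand of $\mathcal B$ or $\mathcal B_0$ maps nontrivially to $\mathcal E$ and receives a nonzero map from $\mathcal E^*$. Its degree therefore lies in $[-\sigma,\sigma]$. In particular, only boundedly many splitting types and lists $\tau$ occur.

Fix the splitting type of $\mathcal B$, and let $h$ be its degree. Since every $\sigma_i$ is at least $\sigma-1$, we have

$$\dim\operatorname{Hom}(\mathcal B,\mathcal E)=r\alpha-mh+mr,\qquad \dim\operatorname{Hom}(\mathcal E^*,\mathcal B_0)=r\alpha+m(h-|\tau|)+mr .$$

The group $\operatorname{Aut}\mathcal B$ has $\gg q^{r^2}$ elements and acts freely on the embeddings of $\mathcal B$ in $\mathcal E$. So there are $\ll q^{r\alpha-mh+mr-r^2}$ choices of the subbundle $\mathcal B$. For each of these there are at most $\lambda(\tau)$ choices of $\mathcal B_0$, and then at most $q^{r\alpha+m(h-|\tau|)+mr}$ choices of $\xi$. The product is $q^{2r\alpha+r(2m-r)}\lambda(\tau)q^{-m|\tau|}$, as required. $\square$

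For a causal $m\times m$ matrix $\xi$, let $\rho(\xi,\gamma)$ be the probability that $\xi P\in X_\gamma$ when $P$ is uniformly distributed in $X$.

**Corollary 4.5.** *The sum of $\rho(\xi,\gamma)$ over the matrices $\xi\in\mathscr H_\alpha$ of rank $r$ is zero unless $c_\ell\le\min(k_\ell,r)$ for all $\ell$. In that case it is*

$$\ll q^{\,2r\alpha+r(2m-r)-\sum(k_\ell-c_\ell)(r-c_\ell)} .$$

*Proof.* The distribution of $P$ is invariant under bicausal factors. Hence $\rho(\xi,\gamma)$ depends only on $\gamma$ and on the rank and exponents of $\xi$. The same is true of $x$, completed by zero rows. By Lemma 4.4, the sum is bounded by a constant times $q^{2r\alpha+r(2m-r)}$ times the probability that $xP\Omega^m\cong M_\gamma$. Now apply Lemma 4.3. $\square$

## 5. A linear equation for principal parts.

For $P,P'\in X$ consider the linear map

$$T_{P,P'}:\mathscr H_\alpha\times\mathscr H_\beta\to\Gamma^{m\times m}:\ (\xi,\eta)\mapsto\xi P-P'\eta . \tag{5.1}$$

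By Lemma 2.4 its rank is at most $N$. Its kernel therefore has dimension at least

$$\chi:=2m(\alpha+\beta)+2m^2-N=2m(\alpha+\beta)+m^2-S,$$

with equality exactly when the rank is $N$. The first condition in (3.8) says that $\chi\ge1$.

**Theorem 5.2.** *Let $K$ be algebraically closed, let $J\ge m^2$, and assume (3.8). Consider the triples $(\xi,\eta,P)$ with $\xi\in\mathscr H_\alpha$ and $\eta\in\mathscr H_\beta$ bicausal and $P\in X$. Those for which $T_{P,\,\xi P\eta^{-1}}$ has rank $N$ form a nonempty open set.*

The proof rests on two inequalities.

**Lemma 5.3.** *Let $0\le c\le k\le m$ and $d:=k-c$. For $0\le s_1,s_2\le m-c$,*

$$d(s_1+s_2-d)\le(s_1+s_2)\frac{k(m-k)}m+s_1s_2\frac{k^2}{m^2}.$$

*Proof.* Both sides are affine in each of $s_1$ and $s_2$, so it suffices to check the corners of the square. At $(0,0)$ the claim is $-d^2\le0$. Put $u:=(m-c)k/m$, and note that $u-d=c(m-k)/m\ge0$. At $(m-c,0)$ and $(0,m-c)$ the claim is $d(m-k)\le u(m-k)$. At $(m-c,m-c)$ it is $2d(m-k)+d^2\le2u(m-k)+u^2$. $\square$

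**Lemma 5.4.** *Let $J\ge m^2$ and assume (3.8). Let $s_1,s_2\ge0$ and $c_1,c_2,\dots$ be integers with $0\le c_\ell\le\min(k_\ell,\,m-s_1,\,m-s_2)$, and put $d_\ell:=k_\ell-c_\ell$. Then*

$$\varepsilon:=\sum_\ell d_\ell(s_1+s_2-d_\ell)-s_1^2-s_2^2-2\alpha s_1-2\beta s_2 \tag{5.5}$$

*is at most $-1$, unless $s_1$, $s_2$ and all the $d_\ell$ are zero.*

*Proof.* If $s_1=s_2=0$, then $\varepsilon=-\sum d_\ell^2$. Otherwise we may assume, by symmetry, that $\delta:=s_1-s_2\ge0$. Summing Lemma 5.3 over $\ell$ and using (2.3), we obtain

$$\varepsilon\le(2s_2+\delta)\frac\Delta m+s_1s_2\frac{J-m^2}{m^2}-\delta^2-2(\alpha+\beta)s_2-2\alpha\delta .$$

Since $J\ge m^2$, we may replace $s_1$ by $m$ in the second term. With $S=J+2\Delta$ this gives

$$\varepsilon\le-\frac{s_2}m\,\chi-\frac\delta m\,(2m\alpha+m\delta-\Delta).$$

By (3.8), the first term is negative if $s_2\ge1$, and the second is negative if $\delta\ge1$. Each is zero otherwise. Hence the integer $\varepsilon$ is negative. $\square$

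*Proof of Theorem 5.2.* Openness is clear. To find one such triple, we first work over the field with $q$ elements. Let $P$ and $P'$ be independent and uniformly distributed in $X$. We estimate the expected size of the kernel of (5.1).

Fix $\xi$ and $\eta$. Let $A$ and $B$ be independent uniformly distributed bicausal matrices modulo $t^{n_1}$. Replacing $(P,P')$ by $(PB,A^{-1}P')$ does not change its distribution, and it turns the equation $\xi P=P'\eta$ into $A(\xi P)B=P'\eta$. For given $P$, the left side is uniformly distributed over the orbit of $\xi P$. Therefore

$$\operatorname{Prob}\,[\,\xi P=P'\eta\in X_\gamma\,]=\frac{\rho(\xi,\gamma)\,\rho(\eta^T,\gamma)}{\#X_\gamma}.$$

Sum this over all $\xi\in\mathscr H_\alpha$ of rank $r_1$ and all $\eta\in\mathscr H_\beta$ of rank $r_2$. By Corollary 4.5 and (4.2), the sum vanishes unless $c_\ell\le\min(k_\ell,r_1,r_2)$ for all $\ell$. In that case it is $\ll q^\phi$, where

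$$\phi=2\alpha r_1+2\beta r_2+\sum_{i=1}^2r_i(2m-r_i)-\sum_\ell\big[(k_\ell-c_\ell)(r_1+r_2-2c_\ell)+c_\ell(2m-c_\ell)\big].$$

Put $s_i:=m-r_i$ and $d_\ell:=k_\ell-c_\ell$. Then $r_i(2m-r_i)=m^2-s_i^2$, and the expression in brackets equals

$$k_\ell(2m-k_\ell)-d_\ell(s_1+s_2-d_\ell).$$

Hence $\phi=\chi+\varepsilon$, with $\varepsilon$ as in (5.5). By Lemma 5.4, $\phi\le\chi-1$ except when $r_1=r_2=m$ and $\gamma=n$, in which case $\phi=\chi$.

If $\gamma=n$, then $\xi$ is injective on $P\Omega^m$. This module contains $t^{-1}\Omega^m/\Omega^m$, because every $n_i$ is positive. So $\xi$ is bicausal, and by transposition so is $\eta$.

Only boundedly many triples $(r_1,r_2,\gamma)$ occur. The expected size of the kernel is therefore $\ll q^\chi$, and the expected number of its elements that are not pairs of bicausal matrices is $\ll q^{\chi-1}$.

If the rank of $T_{P,P'}$ is less than $N$, its kernel has at least $q^{\chi+1}$ elements. By Markov's inequality this happens with probability $\ll1/q$. If the kernel contains no bicausal pair, it contains at least $q^\chi$ other pairs, and this too has probability $\ll1/q$. So for all large $q$ there are $P,P'$ for which the rank is $N$ and $\xi P=P'\eta$ has a bicausal solution. This gives a triple of the required kind over every sufficiently large finite field.

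Finally, write $P=[ADB]$, and regard the coefficients of $\xi,\eta$, and those of $A,B$ modulo $t^{n_1}$, as indeterminates. In monomial bases, the entries of $T_{P,\,\xi P\eta^{-1}}$ are polynomials with integer coefficients in these indeterminates and in $1/\det\eta(0)$. We have shown that, for each prime $p$, some minor of size $N$ is nonzero modulo $p$. Such a minor is also nonzero in characteristic zero. Hence, whatever the characteristic of $K$, some minor of size $N$ is nonzero at a point over $K$ where $\xi,\eta,A,B$ are bicausal. $\square$

## 6. Sufficiency of the parameter count.

The matrices in $\mathscr H_\alpha$ may have dynamic order as large as $2\alpha$, so they cannot themselves serve as the remainders we need. We shall see that they describe the *variations* of remainders of order $\alpha$. In this section $K$ is algebraically closed.

Let $\mathscr R_\alpha$ be the space of $m\times m$ polynomial matrices in $t$ whose $j$th column has degree at most $\sigma_j$. Let $\mathscr L_\alpha$ be the space of their transposes, so that $\mathscr L_\alpha\mathscr R_\alpha\subset\mathscr H_\alpha$.

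If $R_1,R_2\in\mathscr R_\alpha$ are bicausal, then $\deg R_2R_1^{-1}\le\alpha$. Indeed, multiplying both matrices on the right by $\operatorname{diag}(z^{\sigma_j})$ gives a polynomial fraction in $z$ whose denominator has a determinant of degree $\alpha$.

**Lemma 6.1.** *For every $\xi$ in a nonempty open subset of $\mathscr H_\alpha$, there are bicausal matrices $L_1,L_2\in\mathscr L_\alpha$ and $R_1,R_2\in\mathscr R_\alpha$ such that*

$$\xi=L_1R_1=L_2R_2\qquad\text{and}\qquad L_1\mathscr R_\alpha+L_2\mathscr R_\alpha=\mathscr H_\alpha .$$

*Proof.* Choose pairwise coprime polynomials $p_1,\dots,p_m,\tilde p_1,\dots,\tilde p_m$ in $t$ with nonzero constant terms, where $p_i$ and $\tilde p_i$ have degree $\sigma_i$. Let $\mathbf p$ and $\tilde{\mathbf p}$ be the corresponding diagonal matrices.

By division modulo $p_i$, every polynomial of degree at most $\sigma_i+\sigma_j$ can be written in each of the forms

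$$y\,\tilde p_j+p_i\,y'\qquad\text{and}\qquad y\,\tilde p_i+p_i\,y',$$

with $y$ of degree less than $\sigma_i$ and $y'$ of degree at most $\sigma_j$. For the second form we use $\sigma_i-1\le\sigma_j$, which also shows that $y$ has degree at most $\sigma_j$.

The first form shows that the multiplication map $\mathscr L_\alpha\times\mathscr R_\alpha\to\mathscr H_\alpha$ has a surjective differential at $(\mathbf p,\tilde{\mathbf p})$. By symmetry the same holds at $(\tilde{\mathbf p},\mathbf p)$. The second form shows that $\mathbf p\mathscr R_\alpha+\tilde{\mathbf p}\mathscr R_\alpha=\mathscr H_\alpha$.

It follows that the map from $\{(L_1,R_1,L_2,R_2):L_1R_1=L_2R_2\}$ to $\mathscr H_\alpha$ is smooth, and hence open, near the point $(\mathbf p,\tilde{\mathbf p},\tilde{\mathbf p},\mathbf p)$. Bicausality and the spanning condition are open conditions that hold at this point. The image of a small enough neighborhood is the required open set. $\square$

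*Proof of Theorem 3.6.* Assume (3.8). Consider the morphism

$$\Phi:(Q,R_1,R_2,R_1',R_2')\mapsto(Q,Q'),\qquad Q':=aQc^{-1},\quad a:=R_2R_1^{-1},\quad c:=R_2'R_1'^{-1}.$$

It is defined for $Q\in X$ and for bicausal $R_i\in\mathscr R_\alpha$ and $R_i'\in\mathscr R_\beta$. Its domain is smooth and irreducible, and its image lies in $\mathscr Z(\alpha,\beta)$. It suffices to find one point at which the differential of $\Phi$ has rank $2N$.

Nonempty open subsets of an irreducible variety intersect. So we can choose a triple $(\xi,\eta,P)$ as in Theorem 5.2 for which there are factorizations

$$\xi=L_1R_1=L_2R_2,\qquad \eta=L_1'R_1'=L_2'R_2'$$

as in Lemma 6.1. Put $P':=\xi P\eta^{-1}$ and $Q:=R_1PR_1'^{-1}$. Then

$$Q'=R_2PR_2'^{-1}=L_2^{-1}P'L_2' .$$

Keep $Q$ fixed, vary the other four arguments, and denote first order variations by dots. Since $a=L_2^{-1}L_1$ at the chosen point,

$$\dot a=(\dot R_2-a\dot R_1)R_1^{-1}=L_2^{-1}\,\dot\xi\,R_1^{-1},\qquad\text{where }\ \dot\xi:=L_2\dot R_2-L_1\dot R_1 .$$

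By Lemma 6.1, $\dot\xi$ ranges over all of $\mathscr H_\alpha$. In the same way $\dot c=L_2'^{-1}\dot\eta\,R_1'^{-1}$, where $\dot\eta$ ranges independently over $\mathscr H_\beta$. Therefore

$$\dot Q'=(\dot aQ-Q'\dot c)\,c^{-1}=L_2^{-1}\,(\dot\xi P-P'\dot\eta)\,R_2'^{-1}.$$

By Theorem 5.2 these variations fill a space of dimension $N$. Varying $Q$ supplies $N$ further dimensions. So $\Phi$ is dominant, and $(\alpha,\beta)$ is generically sufficient.

It remains to prove (3.7). Let $e$ denote its right side, which is the least integer with $2me>S-m^2$. Proposition 3.5 gives $e(\nu)\ge e$. Since $S-m^2=2\Delta+J-m^2\ge2\Delta$, we have $me>\Delta$, and hence

$$2m\lfloor e/2\rfloor\ge m(e-1)>\Delta-m .$$

Thus $\alpha=\lceil e/2\rceil$ and $\beta=\lfloor e/2\rfloor$ satisfy (3.8), and $e(\nu)\le e$. $\square$

## 7. Consequences and limitations.

Except in the last remark, $K$ is algebraically closed. We begin with strictly causal feedback, for which no list is excluded. Here the relevant principal part of a plant is $[zf^{-1}]$, and genericity refers to it.

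**Corollary 7.1.** *Let $\nu$ be any list of latency indices. For a generic pair of plants, the least total order of a representation with $g$ strictly causal is $\lfloor S/2m\rfloor+1$.*

*Proof.* The triple $(v,g,w)$ represents $f'$ over $f$ with $g$ strictly causal if and only if $(v,zg,w)$ represents $tf'$ over $tf$. These plants have the indices $\nu_i+1$, for which $S$ and $J$ become $S+m^2$ and $J+m^2$. Apply Theorem 3.6. $\square$

**Corollary 7.2.** *For every list $\nu$,*

$$\left\lfloor\frac{S-m^2}{2m}\right\rfloor+1\le e(\nu)\le\left\lfloor\frac S{2m}\right\rfloor+1 .$$

*Proof.* The lower bound is Proposition 3.5. Multiplication by $t$ maps the variety belonging to the list $(\nu_i+1)$ onto $X$, and it commutes with bicausal factors. So it carries the dense set of Corollary 7.1 onto a dense subset of $X\times X$. $\square$

When $J<m^2$ there can be an obstruction that the parameter count does not detect.

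**Proposition 7.3.** *Let $\kappa:=\sum\nu_i$. If $1\le\kappa\le m$, then $e(\nu)\ge\kappa-\sqrt{J-1}$.*

*Proof.* Let $F$ be a nilpotent $\kappa\times\kappa$ matrix whose Jordan blocks have the nonzero $\nu_i$ as their sizes. For $P=\sum_{j\ge1}P_jz^j\in X$ we have $tP\Omega^m\cong M_\nu$. Hence the sequence $P_2,P_3,\dots$ has a minimal realization $P_{j+2}=HF^jG$. The pair $(G,H)$ is unique up to an invertible matrix commuting with $F$, and these matrices form a group of dimension $J$.

The triples $(G,H,P_1)$ obtained from $X$ are those for which $P\Omega^m$ has the largest possible dimension, $\kappa+m$. They form a nonempty open subset of an affine space. Put

$$\Sigma:=\begin{pmatrix}F&G\\H&P_1\end{pmatrix},$$

and let $\Theta$ be the upper left $\kappa\times\kappa$ block of $\Sigma^{-1}$. For generic triples $\Theta=(F-GP_1^{-1}H)^{-1}$. Since $\kappa\le m$, the rational map from triples to $\kappa\times\kappa$ matrices $\Theta$ is dominant.

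Let $a=\sum a_jt^j$ and $b=\sum b_jt^j$ be bicausal, of orders at most $\alpha$ and $\beta$. Comparing coefficients shows that $aPb$ is described by the matrix

$$\begin{pmatrix}I&0\\W&a_0\end{pmatrix}\Sigma\begin{pmatrix}I&W'\\0&b_0\end{pmatrix},\qquad W:=\sum_{j\ge1}a_jHF^{j-1},\quad W':=\sum_{j\ge1}F^{j-1}Gb_j .$$

For $j\ge1$, the columns of $a_j$ lie in the range of the output matrix of a minimal realization of $a$. Hence $\operatorname{rank}W\le\alpha$, and similarly $\operatorname{rank}W'\le\beta$. Inverting the product shows that $\Theta$ changes by a matrix of rank at most $\alpha+\beta$.

Let $(\alpha,\beta)$ be generically sufficient, with $e:=\alpha+\beta\le\kappa$. Then a generic pair of $\kappa\times\kappa$ matrices has the form $(\Theta,\ U(\Theta+\Xi)U^{-1})$, where $U$ commutes with $F$ and $\operatorname{rank}\Xi\le e$. The matrices $\Xi$ depend on $\kappa^2-(\kappa-e)^2$ parameters, and the matrices $U$, modulo scalars, on $J-1$. Hence $(\kappa-e)^2\le J-1$. $\square$

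For the list $\nu=(m,0,\dots,0)$ we have $J=m$ and $S=m(2m-1)$. Corollary 7.2 and Proposition 7.3 give

$$m-\sqrt{m-1}\le e(\nu)\le m,$$

whereas the right side of (3.7) is $\lceil m/2\rceil$. So (3.7) is false for this list when $m\ge6$, and the width of the interval in Corollary 7.2 is asymptotically best possible.

We turn to plants whose indices are all equal. Any two of these differ by a bicausal precompensator alone, which is the situation of the original remainder theorem. Even here a postcompensator helps, and it need have no dynamics.

**Corollary 7.4.** *Let $\nu_1=\dots=\nu_m=\nu_0\ge1$. A generic pair of plants has a representation with $w$ static and*

$$\deg v=\lfloor m(\nu_0-1)/2\rfloor+1 .$$

*Every representation of a generic pair with $w=I$ has $\deg v\ge m\lceil\nu_0/2\rceil$.*

*Proof.* Here $S=J=m^2\nu_0$ and $\Delta=0$, so (3.8) holds with $\alpha=e(\nu)$ and $\beta=0$. If $w=I$, the equation $P'=v^{-1}P$ prescribes $v^{-1}$ modulo $t^{\nu_0+1}$, and the prescribed coefficients are generic. The block Hankel matrix of $v^{-1}$ with $\lceil\nu_0/2\rceil$ block rows and columns involves only these coefficients, and it is therefore nonsingular. $\square$

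For $\nu_0=1$, a constant change of output coordinates thus lowers the order of the generic precompensator remainder from $m$ to $1$.

*Remark 7.5.* Genericity cannot be dropped. Let $\nu_0\ge1$, $f^{-1}=z^{\nu_0+1}I$ and $f'^{-1}=(z^{\nu_0+1}+z)I$. Then $P'=aPb$ means that $ab\equiv(1+t^{\nu_0})I$ modulo $t^{\nu_0+1}$. The Hankel matrix of $ab$ has rank at least $m\nu_0$, so every representation has total order at least $m\nu_0$. We have not determined the worst case for general lists.

*Remark 7.6.* The lower bounds remain valid for generic pairs of real plants. Under the hypotheses of Theorem 3.6, the differential of $\Phi$ has full rank at some real point, because $\Phi$ is defined over the rationals and real points are Zariski dense in its domain. Hence the real pairs with a real representation of total order (3.7) contain a nonempty Euclidean open set. We do not know whether they are dense. The corresponding statement fails for pole placement (Rosenthal and Sottile [1998]). As in Hammer and Heymann [1981], no stability requirement has been placed on $v$, $g$ or $w$.
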